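# Identifiability Thresholds for Partially Reduced Sequential Label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak source that votes on a window of $s$ frames is described by a table of exponential size. Sequential label models therefore reduce the table to per-frame accuracies, which three informative sources determine. We ask how many sources are needed when the reduction is only partly right, in that it holds on every set of $w$ frames but not necessarily on the whole window. The answer is $\log(s/w)/I+O(\log\log(s/w))$, where $I$ is the Chernoff information of one vote. The case $w=1$ also gives the answer for sources known only to have accuracy at least $p>1/2$ on each frame. Above the threshold, a known prior and the votes determine every table, however the windows overlap. Below it, identifiability fails exactly, even with a known prior, known accuracies and tied sources. We construct two models with the same vote distribution that assign opposite scene labels, each with near certainty.

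## 1 Introduction

Weak supervision builds training sets from noisy sources whose quality is inferred from their agreements [2]. For a single binary label, three conditionally independent sources that beat random guessing are enough for this inference [3].

Sala et al. [1] extend the approach to sequences. A source now votes on a *coverage set*, such as a window of video frames, and its accuracy parameter is a table giving the law of its votes for each labeling of that window. Their recovery guarantee still uses triplets of sources, but it imposes independence, nonvanishing and sign conditions for all pairs of subsets of the window. To avoid exponential cost, they propose a *parameter reduction* that keeps only per-frame accuracies.

Consider a source that labels a window by retrieving a similar template from a library. Its errors may look independent on any few frames and still be strongly dependent across the window. For such a source, the reduction is right up to some order and wrong beyond it. How many of these sources does a label model need?

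We show that the answer depends on the ratio between the window length $s$ and the order $w$ to which the reduction holds. Up to logarithmic factors, **identifiability is guaranteed exactly when frame-by-frame voting makes fewer than $w$ expected mistakes per window.** If only per-frame accuracy is trusted, the guarantee requires about as many sources as majority vote needs to label the whole window correctly. Three sources can fail even when the reduction is exact on every set of $cs$ frames, for a small constant $c>0$.

The main step is the impossibility result. We compress a source, preserving all its $w$-frame marginals, until several copies of it together produce far fewer vote patterns than there are label sequences. The Borsuk–Ulam theorem then gives two models that no amount of unlabeled data can distinguish, although one labeled sequence almost always does.

## 2 Label Models for Sequences

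### 2.1 Problem Setup

We use the model of [1] with conditionally independent sources, allowing several classes and any finite vote alphabet.

- Each task $t$ in a finite set $\mathcal T$ has a label $Y_t\in[r]$, where $r\ge2$. The vector $Y$ has prior $P$.
- Source $j$ has a coverage set $\tau_j\subseteq\mathcal T$ of size at most $s$. It outputs $\lambda_j\in\mathcal Z^{\tau_j}$. The alphabet $\mathcal Z$ may include an abstention.
- Given $Y=y$, the sources are independent, and $\lambda_j$ has law $\mu_j(\cdot\mid y)$, which depends only on $y_{\tau_j}$. We call $\mu_j$ the *table* of source $j$.

Unlabeled data reveal only the *vote law*
$$V(z_1,z_2,\dots)=\sum_yP(y)\prod_j\mu_j(z_j\mid y).$$

### 2.2 Partial Parameter Reduction

Fix a confusion matrix $C(z\mid a)$ with distinct rows and all entries at least $\kappa>0$. We read the reduced model with shared parameters as the memoryless table
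$$W(z\mid y)=\prod_tC(z_t\mid y_t).$$

For $1\le w\le s$, a table is **$w$-faithful** if, for every $y$, its marginal on each set of at most $w$ tasks equals that of $W(\cdot\mid y)$.

We also consider a weaker assumption for labels and votes in $\{\pm1\}$. For $1/2<p<1$, a table is **$p$-accurate** if each vote is correct with probability at least $p$, given any $y$. For this class we set $w=1$ and $\kappa=1-p$, and let $C$ be the symmetric matrix of accuracy $p$.

Two quantities measure the strength of voting:
$$q_m=1-\frac1r\sum_{x\in\mathcal Z^m}\max_a\prod_{i=1}^mC(x_i\mid a),\qquad I=\min_{a\ne b}\max_{0\le u\le1}\Big(-\log\sum_zC(z\mid a)^uC(z\mid b)^{1-u}\Big).$$
The first is the Bayes error for one uniform label given $m$ votes. The second is its exponential rate of decay. In the binary symmetric case, $I=-\log\big(2\sqrt{p(1-p)}\big)$.

Finally, a full-support distribution $Q$ on label sequences is **$\alpha$-soft** if $Q(Y_t=a\mid Y_{-t})\ge\alpha$ always. Examples include the uniform distribution and Markov chains whose initial and transition probabilities are bounded below.

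## 3 Identifying Partially Reduced Models

We first outline the construction behind the impossibility result (Section 3.1). We then state that result and its converse (Section 3.2). All proofs are in Appendix B.

### 3.1 Twin Table Construction

The construction has four steps.

1. **Share a library.** Give each vote vector $z$ a random priority $U_z$ and a random sign $g(z)$. For each $y$, keep only the vectors with $U_z\le2LW(z\mid y)$, where $\log L=O(w\log(es/w))$.
2. **Restore the marginals.** Reweight the kept vectors of each sign so that they reproduce every $w$-task marginal exactly.
3. **Count patterns.** Because priorities are shared, label sequences that voting confuses produce the same vote patterns. There are far fewer possible patterns than sequences.
4. **Balance the signs.** Choose a sign for almost every $y$, so that reversing all signs leaves the vote law unchanged. This requires one equation per pattern, and Borsuk–Ulam solves the equations.

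### 3.2 Theoretical Analysis: Scaling with Window Length

**Theorem 1.** *For $0<\alpha\le1/r$ there is a constant $K=K(r,\kappa,\alpha)$ with the following property. Let $m$ sources cover the same $s$ tasks, and suppose*
$$s\,q_m\ \ge\ K\,m\,w\log(es/w).\tag{1}$$
*Let $P$ be any prior, let $Q$ be any $\alpha$-soft distribution, and put $\varepsilon=\exp(-\alpha^2sq_m)$. Then $\varepsilon\le1/s$, and there exist $w$-faithful tables $\mu^+,\mu^-$ and functions $F:[r]^s\to\{\pm1\}$ and $g:\mathcal Z^s\to\{\pm1\}$ such that:*

1. *Under $P$, giving all sources the table $\mu^+$ yields the same vote law as giving all sources the table $\mu^-$.*
2. *For all $y$ outside a set of $Q$-probability at most $\varepsilon$, the row $\mu^\pm(\cdot\mid y)$ is supported on $\{z:g(z)=\pm F(y)\}$.*

**Interpreting the Theorem.** Taking $Q$ uniform shows that no known prior restores identifiability.

Now let $P=Q$ be soft, and regard $F(Y)$ as a scene-level label. In the first model, $g(\lambda_1)$ predicts it with error at most $\varepsilon$. In the second, $-g(\lambda_1)$ does. Any labeling rule therefore has error at least $1/2-\varepsilon$ in one of the two models, even if it is given $P$, $C$, $F$ and the exact vote law.

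Theorem 1 chooses the scene rule $F$ itself. If the sources need not be tied, almost any rule will do.

**Theorem 2.** *Assume (1), and let $P$ be $\alpha$-soft. For all but an $O(\varepsilon^{1/4})$ fraction of functions $F:[r]^s\to\{\pm1\}$, there are two models with prior $P$, $w$-faithful tables and the same vote law, differing only in the table of source 1. In the first model $F(Y)=g(\lambda_1)$, and in the second $F(Y)=-g(\lambda_1)$, each with probability at least $1-\varepsilon^{1/4}$.*

The converse allows untied sources, arbitrary overlaps and any number of tasks. Write $P\mu_j$ for the joint law of $(Y_{\tau_j},\lambda_j)$.

**Theorem 3.** *Suppose every task is covered by at least $m\ge2$ sources, and*
$$\theta:=s(r-1)e^{-(m-1)I}\ \le\ \frac{\kappa w}{50m}.\tag{2}$$
*Let $(P,\mu)$ and $(P',\mu')$ be models with the same coverage sets, whose tables are all $w$-faithful or all $p$-accurate. Assume that $P=P'$, or that every coverage set equals $\mathcal T$. Then their vote laws satisfy*
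$$\max_j\|P\mu_j-P'\mu'_j\|_1\le2e^{4\theta}\,\|V-V'\|_1 .$$

Let $m^*(s,w)$ be the least $m$ such that the vote law and a known full-support prior determine all $w$-faithful tables whenever each task is covered at least $m$ times.

**Corollary 4.** *Uniformly in $1\le w\le s$, with constants depending only on $C$,*
$$m^*(s,w)=\frac{\log(s/w)}{I}+O\big(1+\log\log(es/w)\big).$$
*For $p$-accurate tables, the corresponding number is*
$$\frac{2\log s}{\log\frac1{4p(1-p)}}+O\big(1+\log\log(es)\big).$$

**Scope.** These are worst-case statements, and they are consistent with generic identifiability [5]. They also do not contradict [1]. They show that its conditions on all subsets of a window cannot be replaced by conditions on small subsets. Indeed, for binary symmetric $C$ and $|A|\le w$, the agreement measures $\prod_{t\in A}\lambda_{j,t}Y_t$ of our tables are independent across sources and have positive mean $(2p-1)^{|A|}$.

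## 4 Sources at Several Resolutions

The bounds above use only the largest window length. We next consider sources with different window lengths.

Take $T$ binary tasks and $m$ layers of $p$-accurate sources. Layer $i$ tiles the sequence by consecutive windows of length $s_i$, with one source per window. Assume the divisibility relations $s_1\mid s_2\mid\cdots\mid s_m\mid T$.

**Proposition 5.**

*(a) If $s_k\le(1-p)e^{(k-1)I}/(50k)$ for some $2\le k\le m$, then the vote law determines a full-support prior and the tables in every layer.*

*(b) Let $b=\lceil1/(2-2p)\rceil$. If $b^i\mid s_i$ for every $i$, then the tables are not identifiable, even with a known uniform prior and arbitrarily many layers.*

Thus enough sources at or below one resolution determine all the coarser ones. Adding layers at rapidly coarsening resolutions may never suffice. Both conditions compare $k$ with $\log s_k$, but their constants do not match.

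## 5 Related Work

Triplet methods [1, 3] recover source parameters under structural assumptions on the errors. More generally, three views with full-rank tables identify a latent class model up to relabeling [4, 5, 6]. Gu [7] gives sharp conditions when each source covers one binary task.

Without rank assumptions, the general bounds for $N$ latent classes require about $2N$ views [8, 9]. For tied views of Kruskal rank $k$, the bound is $(2N-1)/(k-1)$ [10]. In our binary setting $N=2^s$, and a $p$-accurate table can have bounded Kruskal rank, so these bounds are exponential in $s$. Their tightness examples do not impose per-task accuracy. Combining majority vote with Kruskal's theorem gives roughly twice our upper bound for $w=1$, and the exponent $I$ is familiar from label recovery in crowdsourcing [11]. We know of no earlier lower bound on exact identifiability for these classes that grows with $s$, nor of a result describing the dependence on $w$.

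Our proofs borrow several ideas. Shared priorities come from coordinated sampling [12] and channel simulation [13]. The reweighting is calibration weighting [14], and is related to random cubature [15]. The use of Borsuk–Ulam follows the Hobby–Rice theorem and necklace bisection [16, 17]. Theorem 2 uses the fact that random signs are far in $\ell_1$ from low-dimensional subspaces (compare [18]). Theorem 3 uses a truncated expansion of the kind standard for limited independence [19].

## 6 Conclusion

When parameter reduction holds to order $w$ on windows of length $s$, the number of sources needed per task is $\log(s/w)/I$ to leading order. With fewer sources, unlabeled data can leave a scene label undetermined even though the true label model predicts it almost perfectly. The exact second-order term and the sharp constant for mixed resolutions remain open.

## Appendix A: Glossary

| Symbol | Meaning |
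|---|---|
| $s,\ w,\ m$ | Window length, order of faithfulness, sources per task |
| $C,\ \kappa,\ W$ | Confusion matrix, lower bound on its entries, memoryless table |
| $q_m,\ I$ | Per-task Bayes error, Chernoff information |
| $P,\ Q,\ V$ | Prior, soft reference distribution, vote law |
| $\mathcal K(y),\ \nu_\pm$ | Vote vectors kept for $y$, reweighted tables |
| $\mathcal Y_\ell,\ M_\ell$ | Dyadic level set of $Q$, number of vote patterns it can produce |
| $H$ | Channel from true labels to labels estimated by voting |

## Appendix B: Proofs

Since $C$ has distinct rows, $2\le|\mathcal Z|\le1/\kappa$. In particular, $\kappa\le1/2$ and every entry of $C$ is at most $1-\kappa$.

### B.1 Proof of Theorem 1

Implicit constants in this subsection depend only on $r,\kappa,\alpha$. Put
$$h=w\log(es/w),\qquad\Lambda=\Big(\frac{es}{\kappa w}\Big)^w,\qquad L=27\Lambda^2s\log(16r/\kappa).$$
Since $h\ge\max\{w,\log(es)\}$, we have $\log L=O(h)$. Condition (1) gives $s\ge sq_m\ge Kmh$. For large $K$, it follows that $m\le s$, that $\varepsilon\le1/s$, and that
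$$2LW(z\mid y)\le2L(1-\kappa)^s\le1.$$

For each $z\in\mathcal Z^s$, independently draw a uniform sign $g(z)$ and a uniform $U_z\in[0,1]$. Define
$$\mathcal K(y)=\{z:U_z\le2LW(z\mid y)\},\qquad\mathcal K_\sigma(y)=\{z\in\mathcal K(y):g(z)=\sigma\}.$$
We need three lemmas.

**Lemma 6.** *With probability at least $3/4$, there are $w$-faithful tables $\nu_+,\nu_-$ such that $\nu_\sigma(\cdot\mid y)$ is supported on $\mathcal K_\sigma(y)$ for all $y$ and $\sigma$.*

*Proof.* Fix $y$ and $\sigma$. For each $t$, take an orthonormal basis of $L^2(C(\cdot\mid y_t))$ containing the constant $1$. At a point $z_t$, the squares of the nonconstant basis functions sum to $1/C(z_t\mid y_t)-1\le1/\kappa$.

Let $\phi(z)\in\mathbb R^d$ list the tensor products of these functions with at most $w$ nonconstant factors, starting with $\phi_1=1$. They are orthonormal under $W(\cdot\mid y)$, and their span contains every function of at most $w$ coordinates. Moreover, $d\le\kappa^{-s}$ and
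$$\|\phi(z)\|^2\le\sum_{i\le w}\binom si\kappa^{-i}\le\Lambda.$$

Let $\xi_z$ indicate that $z\in\mathcal K_\sigma(y)$. These indicators are independent with means $LW(z\mid y)$. Hence the matrix
$$\Gamma=L^{-1}\sum_z\xi_z\phi(z)\phi(z)^\top$$
has mean $\mathrm{Id}$.

We use the matrix Chernoff bound [20, Theorem 1.1]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $B$ and their sum has mean $\mathrm{Id}$. Then, for $0<\delta\le1$, the sum differs from $\mathrm{Id}$ by more than $\delta$ in norm with probability at most $2d\,e^{-\delta^2/(3B)}$.

Take $B=\Lambda/L$ and $\delta=1/(3\sqrt\Lambda)$. The failure probability is at most $2(16r)^{-s}$. Summed over the $2r^s$ pairs $(y,\sigma)$, it is at most $1/4$.

When $\|\Gamma-\mathrm{Id}\|\le\delta$, we have $\|\Gamma^{-1}-\mathrm{Id}\|\le1/(2\sqrt\Lambda)$. With $\mathbf e_1$ the first coordinate vector, set
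$$\nu_\sigma(z\mid y)=L^{-1}\xi_z\,\langle\phi(z),\Gamma^{-1}\mathbf e_1\rangle.$$
The inner product is at least $1/2$, so these weights are nonnegative. Also,
$$\sum_z\nu_\sigma(z\mid y)\phi(z)=\Gamma\Gamma^{-1}\mathbf e_1=\mathbf e_1=\sum_zW(z\mid y)\phi(z).$$
The weights therefore sum to one and have the required marginals. $\square$

The next lemma bounds the probability that memoryless sources allow the whole window to be recovered.

**Lemma 7.** *We have*
$$\rho:=\sum_{z_1,\dots,z_m}\max_y\ Q(y)\prod_{i=1}^mW(z_i\mid y)\le\varepsilon^2.$$

*Proof.* Draw $Y\sim Q$ and $m$ conditionally independent vote vectors from $W(\cdot\mid Y)$. Let $x_t\in\mathcal Z^m$ collect the votes on task $t$, and let $C^m(\cdot\mid a)$ be their law given $Y_t=a$. Then $\rho=\mathbb E\max_y\Pr(Y=y\mid x)$. Define
$$\mathrm{err}(x_t)=1-\frac{\max_aC^m(x_t\mid a)}{\sum_aC^m(x_t\mid a)}.$$

By softness and Bayes' rule, $\Pr(Y_t\ne a\mid Y_{-t},x)\ge\alpha\,\mathrm{err}(x_t)$ for every $a$. Averaging over later labels and applying the chain rule gives
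$$\max_y\Pr(Y=y\mid x)\le\prod_t\big(1-\alpha\,\mathrm{err}(x_t)\big).$$

Softness also gives $\Pr(Y_t=a\mid x_{<t})\ge\alpha$. Hence
$$\mathbb E[\mathrm{err}(x_t)\mid x_{<t}]\ge\alpha\sum_{x_t}\sum_aC^m(x_t\mid a)\,\mathrm{err}(x_t)=\alpha rq_m.$$
Successive conditioning yields $\rho\le(1-\alpha^2rq_m)^s\le\varepsilon^2$, since $r\ge2$. $\square$

Partition the label sequences into levels $\mathcal Y_\ell=\{y:2^{-\ell-1}<Q(y)\le2^{-\ell}\}$. Since $Q(y)\ge\alpha^s$, only $O(s)$ levels are nonempty. Let
$$\mathcal P_\ell=\bigcup_{y\in\mathcal Y_\ell}\mathcal K(y)^m,\qquad M_\ell=|\mathcal P_\ell|.$$

**Lemma 8.** *With probability at least $3/4$, we have $\sum_\ell2^{-\ell}M_\ell\le\varepsilon$.*

*Proof.* The value $W(z\mid y)$ depends only on the joint type of $(y,z)$. It therefore takes at most $n_0=(s+1)^{r|\mathcal Z|}$ values.

Fix distinct vectors $z_1,\dots,z_k$. The event that they all lie in $\mathcal K(y)$ has probability $(2L)^k\prod_iW(z_i\mid y)$. This event depends on $y$ only through the $k$ numbers $W(z_i\mid y)$, so at most $n_0^k$ distinct events arise as $y$ varies. Thus
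$$\Pr\big(\exists y\in\mathcal Y_\ell:\ z_1,\dots,z_k\in\mathcal K(y)\big)\le(2n_0L)^k\max_{y\in\mathcal Y_\ell}\prod_{i\le k}W(z_i\mid y).$$

The sum of this maximum over all $z_1,\dots,z_k$ is nondecreasing in $k$, because a maximum of sums is at most the sum of the maxima. For $k=m$, it is at most $2^{\ell+1}\rho$.

Every $m$-tuple arises from a list of $k\le m$ distinct vectors and a map $[m]\to[k]$. It follows that
$$\mathbb EM_\ell\le m^{m+1}(2n_0L)^m\,2^{\ell+1}\rho.$$
Summing over levels and using Lemma 7 gives
$$\mathbb E\sum_\ell2^{-\ell}M_\ell\le e^{O(mh)}\varepsilon^2.$$
By (1), $\varepsilon\le e^{-\alpha^2Kmh}$, so the right side is at most $\varepsilon/4$ for large $K$. Markov's inequality completes the proof. $\square$

**Completing the proof.** Fix an outcome for which Lemmas 6 and 8 both hold. For $f:[r]^s\to[-1,1]$, define the $w$-faithful table
$$\mu_f(z\mid y)=\frac{1+f(y)}2\,\nu_+(z\mid y)+\frac{1-f(y)}2\,\nu_-(z\mid y).\tag{3}$$

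We choose $f$ separately on each nonempty level. Write $\mathcal Y_\ell=\{y^1,\dots,y^N\}$ and $M=M_\ell$. For a unit vector $u\in\mathbb R^{M+1}$, cut $[0,N]$ into consecutive intervals of lengths $Nu_0^2,\dots,Nu_M^2$. Give interval $i$ the sign of $u_i$, and let $f_u(y^k)$ be the integral of this sign function over $[k-1,k]$.

The map $u\mapsto f_u$ is odd. It is continuous because an interval changes sign only when its length is zero. There are only $M$ cuts, so $|f_u(y^k)|=1$ for all but at most $M$ values of $k$.

Now consider the continuous odd map from the sphere $S^M$ to $\mathbb R^M$ given by
$$u\mapsto\Big(\sum_{y\in\mathcal Y_\ell}P(y)\Big[\prod_{i=1}^m\mu_{f_u}(z_i\mid y)-\prod_{i=1}^m\mu_{-f_u}(z_i\mid y)\Big]\Big)_{(z_1,\dots,z_m)\in\mathcal P_\ell}.$$
By the Borsuk–Ulam theorem, it vanishes at some $u$. Set $f=f_u$ on $\mathcal Y_\ell$. For patterns outside $\mathcal P_\ell$, both products are zero. Hence this level contributes equally to the vote laws of $\mu_f$ and $\mu_{-f}$.

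Let $\mu^\pm=\mu_{\pm f}$. Summing over levels proves claim 1. Let $F=f$ wherever $|f|=1$, and $F=1$ elsewhere. Claim 2 follows from (3), since
$$Q(|f|<1)\le\sum_\ell2^{-\ell}M_\ell\le\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 2

Use the preceding construction with $Q=P$. Give sources $2,\dots,m$ the table $(\nu_++\nu_-)/2$, and give source 1 the table $\mu_{\pm f}$.

The difference between the two vote laws is now linear in $f$. It vanishes whenever, for each $\ell$, the restriction of $f$ to $\mathcal Y_\ell$ is orthogonal to a fixed subspace $E_\ell$ of dimension at most $M_\ell$. In either model, the claimed identity for $F(Y)$ fails with probability
$$\tfrac12\sum_yP(y)\big(1-F(y)f(y)\big).$$

Let $F$ be uniformly random, and write $N_\ell=|\mathcal Y_\ell|$. On each nonempty level, choose $f$ to maximize $\langle F,f\rangle$ subject to $f\perp E_\ell$ and $\|f\|_\infty\le1$. Let $\bar v$ denote $v$ clipped entrywise to $[-1,1]$. Linear programming duality and the inequality $|F(y)-v(y)|\ge1-F(y)\bar v(y)$ give
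$$\langle F,f\rangle=\min_{v\in E_\ell}\|F-v\|_1\ge N_\ell-\sup_{v\in E_\ell}\langle F,\bar v\rangle.$$

We have $\bar v=\frac12\int_{-1}^1\operatorname{sgn}(v-a)\,da$, with the convention $\operatorname{sgn}0=1$. The vectors $\operatorname{sgn}(v-a)$ are signs of elements of a space of dimension at most $M_\ell+1$. They therefore form a class of VC dimension at most $M_\ell+1\le2M_\ell$.

For a class of sign vectors in $\mathbb R^N$ with VC dimension at most $d$, the expected largest inner product with random signs is at most $c_0\sqrt{dN}$, for an absolute constant $c_0$ [21, §8.3]. The expected failure probability is thus at most
$$\frac{c_0}2\sum_\ell2^{-\ell}\sqrt{2M_\ell N_\ell}\le c_0\sqrt\varepsilon.$$
Here we used Cauchy–Schwarz, Lemma 8 and $\sum_\ell2^{-\ell}N_\ell\le2$. By Markov's inequality, the failure probability exceeds $\varepsilon^{1/4}$ for at most a $c_0\varepsilon^{1/4}$ fraction of functions $F$. $\square$

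### B.3 Proof of Theorem 3

Put $\Delta_i=\|P\mu_i-P'\mu_i'\|_1$, and fix a source $j$ attaining $\Delta=\max_i\Delta_i$.

For each $t\in\tau_j$, choose a set $J_t$ of $m-1$ other sources covering $t$. Let $\hat y_t$ maximize $\prod_{i\in J_t}C(\lambda_{i,t}\mid a)$ over $a$, breaking ties by a fixed order of the labels. Let $H(\cdot\mid y)$ and $H'(\cdot\mid y)$ be the laws of $\hat y$ given the full label vector $y$ in the two models.

The Chernoff bound and a union bound over wrong labels give
$$\Pr(\hat y_t\ne y_t\mid y)\le\bar q:=\theta/s\le1/200.$$
For $p$-accurate tables, the rule is majority vote, and the same bound holds by stochastic domination.

**Step 1: $H$ is close to an invertible channel.** We find a channel $\bar H$ on $[r]^{\tau_j}$ such that, for every signed measure $v$ and every $y$,
$$\|v\bar H\|_1\ge e^{-4\theta}\|v\|_1,\qquad\|H(\cdot\mid y)-\bar H(\cdot\mid y_{\tau_j})\|_1\le\delta_1:=\frac{2(2\theta)^w}{w!}.\tag{4}$$
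For $p$-accurate tables, the identity channel works by a union bound.

For $w$-faithful tables, let $\bar H$ be the channel obtained from memoryless sources. It is a tensor product of at most $s$ stochastic matrices whose diagonal entries are at least $1-\bar q$. Applying the factors one at a time gives
$$\|v\bar H\|_1\ge(1-2\bar q)^s\|v\|_1\ge e^{-4\theta}\|v\|_1.$$

By faithfulness and conditional independence, $H$ and $\bar H$ have the same marginals on any $w$ tasks. Fix a test function $\psi:[r]^{\tau_j}\to[-1,1]$. Given an outcome $x$ of $\hat y$, let $D=\{t:x_t\ne y_t\}$. Let $S_t$ be the operator that substitutes $x_t$ into coordinate $t$ of a function, and put $\partial_A=\prod_{t\in A}(S_t-1)$.

Expand $\prod_{t\in D}S_t=\sum_{A\subseteq D}\partial_A$, and group the sets of size at least $w$ by their first $w$ elements. This gives
$$\psi(x)=\sum_{A\subseteq\tau_j,\ |A|<w}(\partial_A\psi)(y_{\tau_j})+\sum_{A\subseteq D,\ |A|=w}\Big(\partial_A\prod_{t\in D,\ t>\max A}S_t\,\psi\Big)(y_{\tau_j}).$$
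The terms of the first sum with $A\not\subseteq D$ are zero. Each term of that sum depends only on $x_A$, so it has the same mean under $H$ and $\bar H$.

The second sum has absolute value at most $2^w\binom{|D|}w$. Under either channel, the mean of this bound is at most $(2\theta)^w/w!$. This proves (4).

**Step 2: $H$ is insensitive to the tables.** We show that, for constants $c_i$ independent of $y$,
$$\|H(\cdot\mid y)-H'(\cdot\mid y)\|_1\le\sum_{i\ne j}c_i\|\mu_i(\cdot\mid y)-\mu'_i(\cdot\mid y)\|_1,\qquad\sum_ic_i\le\delta_2:=\frac{m(\theta/\kappa)^w}{w!}.\tag{5}$$

Replace the tables one at a time. When replacing $\mu_i$, condition on the votes of all other sources. Call $t$ *exposed* if $i\in J_t$ and some value of $\lambda_{i,t}$ would make $\hat y_t\ne y_t$.

A vote drawn from $C$ takes that value with probability at least $\kappa$. So each task is exposed with probability at most $\bar q/\kappa$. Stochastic domination extends this bound to $p$-accurate tables.

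If fewer than $w$ tasks are exposed, the replacement does not change the conditional law of $\hat y$. Otherwise, it changes that law by at most $\|\mu_i(\cdot\mid y)-\mu_i'(\cdot\mid y)\|_1$.

Let $n_i=|\{t:i\in J_t\}|$. The exposure events are $w$-wise independent, so at least $w$ of them occur with probability at most
$$c_i:=(n_i\bar q/\kappa)^w/w!.$$
Since $n_i\le s$ and $\sum_in_i\le ms$, we obtain (5).

**Step 3: Combining the bounds.** The difference between the two laws of $(\lambda_j,\hat y)$ has norm at most $\|V-V'\|_1$. Its value at $(z,x)$ is
$$\sum_y\big[P(y)\mu_j(z\mid y)-P'(y)\mu'_j(z\mid y)\big]H(x\mid y)+\sum_yP'(y)\mu'_j(z\mid y)\big[H(x\mid y)-H'(x\mid y)\big].$$

Under either hypothesis of the theorem, the first bracket has $\ell_1$ norm $\Delta$, both before and after summing out the labels outside $\tau_j$. By (4), the first sum has norm at least $(e^{-4\theta}-\delta_1)\Delta$.

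Next, the quantity $\sum_yP'(y)\|\mu_i(\cdot\mid y)-\mu'_i(\cdot\mid y)\|_1$ equals $\Delta_i$ if $P=P'$. If all coverage sets equal $\mathcal T$, it is at most $\Delta_i+\|P-P'\|_1\le2\Delta_i$. By (5), the second sum has norm at most $2\delta_2\Delta$. Therefore
$$\|V-V'\|_1\ge(e^{-4\theta}-\delta_1-2\delta_2)\Delta.$$

Condition (2) gives $\theta\le w/200$. Using (2) and $w!\ge(w/e)^w$, we get
$$e^{-4\theta}\ge0.98^w,\qquad\delta_1\le2(0.028)^w,\qquad\delta_2\le0.055^w.$$
Hence $\delta_1+2\delta_2\le\frac12e^{-4\theta}$, which proves the theorem. $\square$

### B.4 Proof of Corollary 4

Put $R=s/w$. For a large constant $c$, condition (2) holds at
$$m=\big\lceil(\log R+\log\log(eR))/I+c\big\rceil.$$
Theorem 3 then gives both upper bounds.

For the lower bounds, let the labels $a,b$ attain the minimum defining $I$. There is a strictly positive distribution on $\mathcal Z$ whose relative entropy to each of $C(\cdot\mid a)$ and $C(\cdot\mid b)$ equals $I$ [22, §11.9]. Rounding it to a type with denominator $m$ changes both relative entropies by $O(1/m)$.

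A type class at relative entropy $D$ has probability at least $(m+1)^{-|\mathcal Z|}e^{-mD}$ [22, §11.1]. Both product measures are constant on the class, so
$$q_m\ge\frac1r\sum_x\min\{C^m(x\mid a),C^m(x\mid b)\}\ge c'(m+1)^{-|\mathcal Z|}e^{-mI}$$
for some $c'>0$ depending only on $C$.

Condition (1) reads $Rq_m\ge Km\log(eR)$. For large $c$, it therefore holds at
$$m=\big\lfloor(\log R-(|\mathcal Z|+2)\log\log(eR))/I-c\big\rfloor$$
whenever this number is positive. Theorem 1 with $Q$ uniform then gives $m^*(s,w)>m$. If the number is not positive, the lower bound is trivial.

Tables that are $1$-faithful to the binary symmetric matrix are $p$-accurate, so the second lower bound follows as well. $\square$

### B.5 Proof of Proposition 5

**(a)** Fix a window of layer $k$. Within it, merge the sources of each layer $i\le k$ into one $p$-accurate source covering the window. Theorem 3, applied to this window with unknown prior, determines the $k$ merged tables and hence their factors.

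On each such window, the voting channel $H$ of Section B.3 is now known. It is invertible because its rows are within $2\theta<1$ of those of the identity in $\ell_1$. The tensor product of these channels over all windows is therefore invertible.

Apply its inverse to the joint law of the estimated labels and the votes in layers above $k$. The result is the joint law of $Y$ and those votes. This determines the prior and the remaining tables.

**(b)** Number the tasks $0,\dots,T-1$ in base $b$. Each source in layer $i<m$ draws its own uniform digit. It votes by independent fair coins on tasks whose $i$th least significant digit equals the drawn one, and votes correctly elsewhere. Its accuracy is $1-1/(2b)\ge p$. Let the sources in layer $m$ be memoryless with accuracy $p$.

Fix a window $\tau$ of layer $m$, and add
$$(1-p)^{s_m}\prod_{t\in\tau}y_tz_t$$
to its table. The entries remain nonnegative. Since $s_m\ge2$, the row sums and per-task accuracies are unchanged.

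To compute the change in the vote law, condition on all the drawn digits. Take an aligned block of length $b^{m-1}$ in $\tau$. It lies in one window of layer $m-1$, whose source ignores an aligned sub-block of length $b^{m-2}$. Continuing down the layers, we reach a task $t\in\tau$ that every lower layer ignores.

Among the factors in the change of the vote law, only the added term depends on $y_t$, and it is odd in $y_t$. Summing over $y_t$ under the uniform prior gives zero. The two different models therefore have the same vote law. $\square$
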